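# A Nearest-Point Proof of Convergence for a Class of Projection and Contraction Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof of Han's convergence theorem for projection and contraction methods with shortest-residual directions. The assumptions are that the variational inequality in $\mathbb{R}^n$ is solvable, that the profitable direction and its error measure are continuous, and that the starting point is feasible. The usual limiting argument is replaced by one observation: in the closure of the set of iterates, a point nearest to a given solution is itself a solution. The original proof uses feasibility of the starting point tacitly, and we show by an example that the theorem is false without it. With one restart, the method converges from every starting point, provided that the profitable direction is available on the whole space.

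**Keywords**—Variational inequality problems, Projection and contraction methods, Shortest residuals, Global convergence.

## 1. INTRODUCTION

Given a closed convex set $\Omega\subseteq\mathbb{R}^n$ and a continuous mapping $F:\mathbb{R}^n\to\mathbb{R}^n$, the variational inequality problem VIP($F,\Omega$) asks for a point $z\in\Omega$ with

$$(x-z)^TF(z)\ge 0,\qquad \forall x\in\Omega. \tag{1}$$

We write $\Omega^*$ for the set of solutions.

Projection and contraction methods [1–4] work with a *profitable direction* $g$ and an *error measure* $\varphi$. These are required to satisfy, for $x\in\Omega$,

$$g(x)^T(x-z)\ge\varphi(x)\ge0,\qquad\forall z\in\Omega^*, \tag{2}$$

$$\varphi(x)=0\iff x\in\Omega^*. \tag{3}$$

Han [5] proposed shortening $g(x^k)$ by adding a nonnegative multiple of the preceding search direction. With $d_0=0$ and $\beta_1=0$, his iteration is

$$d_k=g(x^k)+\beta_kd_{k-1},\qquad \beta_k\in\arg\min_{\beta\ge0}\|g(x^k)+\beta d_{k-1}\|, \tag{4}$$

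$$x^{k+1}=P_\Omega[x^k-\alpha_kd_k],\qquad \alpha_k=\frac{\varphi(x^k)}{\|d_k\|^2}, \tag{5}$$

where $P_\Omega$ is the Euclidean projection onto $\Omega$. (This is the stepsize of formula (6) of [5] and of the proofs there. We read the square on $\varphi$ in formula (16) of [5] as a misprint.) His main result [5, Theorem 3.3] is that the iterates converge to a solution when $g$ and $\varphi$ are continuous.

The closest earlier analysis is that of Camerini, Fratta and Maffioli [6], who used such directions in the subgradient method. The invariant $d_{k-1}^T(x^k-z)\ge0$ and its inductive proof go back to their work. See Brännlund [7] for a generalization of their method, and Wang, Johansson and Zhang [8, Lemmas 4.2 and 4.3] for a recent unconstrained version of the invariant and the resulting contraction inequality.

The proof in [5] establishes the same two facts and then passes to the limit in several stages. It bounds the iterates, bounds $g$ along them, and bounds $d_k$ by distinguishing two cases. It then sums the contraction inequalities to get $\varphi(x^k)\to0$ and extracts a convergent subsequence. Identifying cluster points in this way is the standard treatment of Fejér monotone sequences; see [9, Section 4].

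We keep the invariant and the contraction inequality, which are not new, and obtain each from one chain of inequalities. The main simplification is that the passage to the limit becomes a single substitution. We choose a point of the closure of $\{x^k\}$ nearest to a solution and evaluate the contraction inequality there. No uniform bound, series or subsequence appears. The choice is in the spirit of the familiar minimization proof of Edelstein's fixed point theorem on a compact space [10] and of Zangwill's descent functions [11]. We have not seen it used for these methods. The proof also shows that $d_k\neq0$, which (5) requires and [5] does not check.

The algorithm in [5] allows any $x^1\in\mathbb{R}^n$, but the proof of Lemma 3.1 there uses $P_\Omega[x^1]=x^1$. No proof can simply dispense with this condition, as we now show.

**AN ILLUSTRATIVE EXAMPLE.** Let $\Omega=\mathbb{R}\times\{0\}\subset\mathbb{R}^2$ and $F(x)=x$, so that $\Omega^*=\{0\}$. For $x=(s,t)$, put

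$$g(x)=(s,t)+3\cos(\pi s)\,(-t,s),\qquad \varphi(x)=\min\{s^2+t^2,\ 2|s|+4|t|\}.$$

Both functions are continuous. Since $g(x)^Tx=\|x\|^2$, conditions (2) and (3) hold on all of $\mathbb{R}^2$. Starting from $x^1=(3,-6)$, we obtain

$$d_1=(-15,-15),\qquad \varphi(x^1)=30,\qquad \alpha_1=\tfrac1{15},\qquad x^2=(4,0).$$

Suppose that $x^k=(m,0)$ for an integer $m\ge4$, and that $d_{k-1}$ is a negative multiple of $(1,\sigma)$, where $\sigma=(-1)^m$. This is so for $k=2$. The decomposition

$$g(x^k)=m(1,3\sigma)=2m(1,\sigma)-m(1,-\sigma)$$

is orthogonal, so (4) gives $d_k=-m(1,-\sigma)$. As $\varphi(x^k)=2m$, we have $\alpha_k=1/m$ and $x^{k+1}=(m+1,0)$. The supposition therefore holds at $k+1$. Thus every step is well defined, but $x^k=(k+2,0)$ for all $k\ge2$, and the sequence diverges.

Section 2 records the properties of the projection that we need. Section 3 contains the convergence proof and treats infeasible starting points. Section 4 recalls two directions to which the theorem applies, and Section 5 concludes. We assume throughout that $\Omega^*\neq\emptyset$.

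## 2. PRELIMINARIES

Let $y\in\mathbb{R}^n$, $p=P_\Omega[y]$ and $w\in\Omega$. The optimality condition for the projection is

$$(y-p)^T(w-p)\le0. \tag{6}$$

Equivalently, $(w-y)^T(p-y)\ge\|p-y\|^2$. In particular,

$$(w-y)^T(p-y)\ge0, \tag{7}$$

and expanding $\|(p-y)-(w-y)\|^2$ gives

$$\|p-w\|\le\|y-w\|. \tag{8}$$

We also use the fact that a nonempty closed subset of $\mathbb{R}^n$, convex or not, contains a point nearest to any given point. This is the only place where compactness enters.

## 3. METHODS AND CONVERGENCE

**Algorithm 3.1** (Han [5]).

Step 0. Take a starting point $x^1$, and set $d_0=0$ and $k=1$.

Step 1. Stop if $\varphi(x^k)=0$.

Step 2. Form $d_k$ by (4) and $x^{k+1}$ by (5). Increase $k$ by one and return to Step 1.

**Remarks.** For $d_{k-1}\ne0$, the minimizer in (4) is $\beta_k=\max\{0,-g(x^k)^Td_{k-1}/\|d_{k-1}\|^2\}$. We shall not need this formula. Since $\beta=0$ is admissible in (4),

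$$\|d_k\|\le\|g(x^k)\|. \tag{9}$$

**THEOREM 3.1.** *Let $\Omega^*\ne\emptyset$, let $g$ and $\varphi$ be continuous on $\Omega$ and satisfy (2) and (3), and let $x^1\in\Omega$. Then Algorithm 3.1 is well defined, and it either stops at a solution of (1) or generates a sequence converging to one.*

**PROOF.** Fix $z\in\Omega^*$. Suppose that the algorithm does not stop at $x^k\in\Omega$ and that $d_{k-1}^T(x^k-z)\ge0$, an inequality which is trivial for $k=1$. By (2) and (4),

$$d_k^T(x^k-z)\ge\varphi(x^k)>0. \tag{10}$$

Hence $d_k\ne0$ and $\alpha_k>0$. With $y^k=x^k-\alpha_kd_k$, we have

$$d_k^Tz\ \le\ d_k^Tx^k-\varphi(x^k)\ =\ d_k^Ty^k\ \le\ d_k^Tx^{k+1},$$

where the last inequality is (7) for $y=y^k$ and $w=x^k$. So $d_k^T(x^{k+1}-z)\ge0$, and by induction (10) holds at every step. Applying (8), (10) and (9) in turn gives

$$\|x^{k+1}-z\|^2\le\|x^k-z-\alpha_kd_k\|^2\le\|x^k-z\|^2-\frac{\varphi(x^k)^2}{\|d_k\|^2}\le\|x^k-z\|^2-\frac{\varphi(x^k)^2}{\|g(x^k)\|^2}. \tag{11}$$

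If the algorithm stops, it does so at a solution, by (3). Otherwise, let $K\subseteq\Omega$ be the closure of the set of iterates, and let $\bar x$ be a point of $K$ nearest to $z$. Since $\|\bar x-z\|\le\|x^{k+1}-z\|$, it follows from (11) that

$$\varphi(x)^2\le\|g(x)\|^2\left(\|x-z\|^2-\|\bar x-z\|^2\right)$$

for every iterate $x$, and hence, by continuity, for every $x\in K$. Substituting $x=\bar x$ gives $\varphi(\bar x)=0$, so $\bar x\in\Omega^*$.

Inequality (11) holds for every solution, so $\|x^k-\bar x\|$ is nonincreasing. Its infimum is zero because $\bar x\in K$. Therefore $x^k\to\bar x$. $\square$

In an infinite run, continuity now gives $\varphi(x^k)\to0$. Thus the test $\varphi(x^k)\le\epsilon$ of [5] is met after finitely many steps for every $\epsilon>0$. Note also that the proof uses nothing about the choice of $\beta_k$ beyond $\beta_k\ge0$ and (9).

We turn to starting points outside $\Omega$.

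**COROLLARY 3.2.** *Let $\Omega^*\neq\emptyset$, let $g$ and $\varphi$ be continuous and satisfy (2) and (3) on $\mathbb{R}^n$, and let $x^1\in\mathbb{R}^n$ be arbitrary. The conclusion of Theorem 3.1 holds in each of the following cases:*

(a) *the method is restarted once, by taking $\beta_2=0$;*

(b) *the method is unchanged and reaches an iterate $x^m$, $m\ge2$, with $d_{m-1}^T(x^m-z)\ge0$ for all $z\in\Omega^*$.*

**PROOF.** If $\varphi(x^1)=0$, the method stops at a solution. Otherwise $g(x^1)\ne0$ by (2), so $x^2$ is defined, and every iterate after the first lies in $\Omega$. In case (a), apply Theorem 3.1 with starting point $x^2$. In case (b), discard the iterates before $x^m$ and begin the induction in the proof of that theorem at $k=m$. $\square$

Case (b) with $m=2$ includes every run for which the conclusion of [5, Lemma 3.1] is true. Hence no run covered by the original argument is lost. In the example of Section 1 that lemma fails, since $d_1^Tx^2=-60$.

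## 4. SOME PROFITABLE DIRECTIONS

We recall from [1–4] two standard choices that meet the hypotheses. They play no part in the proof above. Fix $\lambda>0$, and for $x\in\mathbb{R}^n$ put

$$p(x)=P_\Omega[x-\lambda F(x)],\qquad e(x)=x-p(x).$$

The residual $e$ is continuous and vanishes exactly on $\Omega^*$. For $z\in\Omega^*$, (6) gives

$$(e(x)-\lambda F(x))^T(p(x)-z)\ge0. \tag{12}$$

First let $F(x)=Mx+q$ with $M$ positive semidefinite, and take $\lambda=1$. Adding $F(z)^T(p(x)-z)\ge0$ to (12) and expanding, we get

$$(x-z)^T(I+M^T)e(x)\ge\|e(x)\|^2+(x-z)^TM(x-z)\ge\|e(x)\|^2.$$

So we may take $g(x)=(I+M^T)e(x)$ and $\varphi(x)=\|e(x)\|^2$.

Next let $F$ be monotone and Lipschitz continuous on $\mathbb{R}^n$ with constant $L$, and take $\lambda L<1$. Monotonicity and (1) give $\lambda F(p(x))^T(p(x)-z)\ge0$. Adding this to (12) shows that $g(x)=e(x)-\lambda\big(F(x)-F(p(x))\big)$ satisfies

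$$g(x)^T(x-z)\ge g(x)^Te(x)\ge(1-\lambda L)\|e(x)\|^2,$$

and we may take the right-hand side as $\varphi(x)$.

In both cases $g$ and $\varphi$ are continuous and satisfy (2) and (3) on $\mathbb{R}^n$, so Theorem 3.1 and Corollary 3.2 apply.

## 5. CONCLUSIONS

For a solvable problem with a continuous profitable direction and error measure, Han's method converges from every feasible point. Once the known contraction inequality is in hand, the limit is identified directly as a point of the closure of the iterates nearest to a solution. An infeasible start can cause divergence, even for $F(x)=x$. When the assumptions on $g$ and $\varphi$ hold on the whole space, one restart prevents this.
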